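# The Price of Alignment Maximization in Late Fusion Multi-view Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Late fusion clustering rotates, weights and adds $m$ base partitions with $k$ orthonormal columns each, and aligns a consensus partition with the sum. Wang, Liu and Zhu justify this procedure as conceptually equivalent to $k$-means. We determine how far that equivalence extends, measured by the relaxed $k$-means score on the concatenated base partitions. For global maximizers of the unregularized alignment, the worst-case ratio to the best score is $\Theta(\min\{k,\sqrt m\})$. When $k\le\sqrt m$, it is within $1$ of $mk/(m+k^2-k)$. Choosing the weights and rotations in the best possible way lowers the ratio only to $\Theta(\min\{\sqrt k,m^{1/3}\})$. Exact alignment with uniform weights already achieves $O(m^{1/3})$, so for $k\ge\sqrt m$, learning the weights is polynomially worse in the worst case. The orders of both lower bounds persist under average-kernel regularization of any strength and under local alignment with any neighborhood size.

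**Keywords:** multi-view clustering · late fusion · lower bounds

## 1 Introduction

Multi-view clustering groups samples that are described by several sets of features. Kernel methods for this task either combine the similarity matrices before clustering, or cluster each view first and combine the results. The second strategy, late fusion, works with $n\times k$ matrices instead of $n\times n$ ones. Its standard formulation is the alignment maximization of Wang et al. [1, 2], which has a global version (LF-MVC-GAM) and a local version (LF-MVC-LAM). Later methods change the weighting rule or the labeling step but keep the same sum of rotated partitions [3, 4].

The justification in [1] is a theorem connecting alignment with $k$-means. It leaves three questions open. i) The $k$-means loss in that theorem can be made zero for every choice of weights and rotations, so it does not show how much of the base partitions the consensus retains. ii) The trace inequality behind it may lose a factor $k$, and its tightness is examined only experimentally. iii) It does not show whether better weights, regularization or localization could recover what is lost.

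In this paper, we answer these questions in the worst case. The *price* of a consensus partition is the best relaxed $k$-means score on the base partitions divided by its own score. Our results are as follows.

1) We determine the price of exact, unregularized alignment maximization. It is within $1$ of $mk/(m+k^2-k)$ for $k\le\sqrt m$, and it is $(1+o(1))\sqrt m/2$ when $m$ and $k/\sqrt m$ both grow.

2) We prove that no choice of weights and rotations guarantees a price below $\min\{\sqrt k,m^{1/3}\}/6$, and that this order is attained.

3) We extend the orders of both lower bounds to the regularized global and local objectives, for all values of their hyperparameters.

4) At unregularized maximizers, we show that the trace inequality of [1] loses at most a factor $(1+\sqrt m)^2/(4\sqrt m)$, and that this factor can be attained.

## 2 Related Work

This section recalls the two formulations that we compare and the closest earlier results. Table 1 collects the notation.

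**Table 1: Notation.**

| Notation | Meaning |
|---|---|
| $\mathrm{St}$ | The $n\times k$ matrices with orthonormal columns |
| $H_p,\ F,\ M\in\mathrm{St}$ | Base, consensus and average-kernel partitions |
| $W_p$ | An orthogonal $k\times k$ matrix |
| $\beta$ | Nonnegative view weights with $\sum_p\beta_p^2=1$ |
| $B$ | The fused partition $\sum_p\beta_pH_pW_p$ |
| $\Vert\cdot\Vert_2,\ \Vert\cdot\Vert_{\mathrm F},\ \Vert\cdot\Vert_*$ | Spectral, Frobenius and nuclear norms |
| $\langle P,Q\rangle$ | $\mathrm{Tr}(P^\top Q)$ |

A *contraction* is a matrix of spectral norm at most $1$.

### 2.1 $k$-means on the base partitions

Relaxed $k$-means on a data matrix $X$ maximizes $\mathrm{Tr}(F^\top XX^\top F)$ over $F\in\mathrm{St}$. For $X=[H_1,\dots,H_m]$, this is the score

$$S(F)=\mathrm{Tr}(F^\top GF)=\sum_p\|H_p^\top F\|_{\mathrm F}^2,\qquad G=\sum_pH_pH_p^\top .$$

Discrete and weighted versions appear in consensus clustering [5] and in late fusion [6].

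Let $U\in\mathrm{St}$ consist of $k$ leading eigenvectors of $G$, with eigenvalues $\Lambda=\mathrm{diag}(\mu_1,\dots,\mu_k)$ and mean eigenvalue $\mu$. Since $H_1H_1^\top\preceq G\preceq mI$, we have $1\le\mu_i\le m$. The best score is $S^*=k\mu$, and the price of $F$ is $\rho(F)=S^*/S(F)$.

### 2.2 Late fusion via alignment

LF-MVC-GAM solves

$$\max_{F,\{W_p\},\beta}\ \langle F,B\rangle+\lambda\langle F,M\rangle,\qquad\lambda\ge0. \tag{1}$$

For $\lambda=0$ and fixed weights, its value is

$$A(\beta)=\max_{\{W_p\}}\|B\|_*=\max_F\sum_p\beta_p\|H_p^\top F\|_* .$$

Theorem 1 of [1] compares the alignment with the loss $\|B\|_{\mathrm F}^2-\|F^\top B\|_{\mathrm F}^2$. As $B$ has rank at most $k$, the minimum of this loss over $F$ is always zero. We therefore evaluate $F$ on the base partitions. The trace inequality $\mathrm{Tr}^2(P)\le k\|P\|_{\mathrm F}^2$ of [1, Lemma 1] and Cauchy–Schwarz give

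$$\langle F,B\rangle^2\le kS(F). \tag{2}$$

Since $\max_\beta A(\beta)^2\ge\sum_p\|H_p^\top U\|_*^2\ge S^*$, this yields the baseline $\rho(F)\le k$ at global maximizers with $\lambda=0$.

### 2.3 Closest results

The analyses of late fusion in [3, 4, 6] bound generalization errors. The alignment is a generalized Procrustes problem, and [7, 8] approximate Procrustes objectives themselves. Our question concerns what is lost after such an objective has been solved exactly.

The closest comparison is in distributed PCA. There, Procrustes averaging [9] and projector averaging [10] both match the centralized error rate when the local subspaces are close to a common one. We make no closeness assumption. Trosten et al. [11] show that aligning the distributions of deep representations can merge clusters that only some views separate, which is qualitatively similar to our examples. We know of no earlier tight bound on the price.

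## 3 The Price of Global and Local Alignment

### 3.1 Learned weights

Let $\rho_{\rm learn}(k,m)$ be the supremum of $\rho(F)$ over all $n$, all base partitions and all global maximizers of Eq. (1) with $\lambda=0$. The upper bound rests on the following lemma, which is proved in Appendix A.

**Lemma 1.** *Let $X_1,\dots,X_m$ be $k\times k$ contractions and $B_X=\sum_p\beta_pH_pX_p$. Then*

$$A(\beta)\ge\mathrm{Tr}\Big[\Big(B_X^\top B_X+I-\sum_p\beta_p^2X_p^\top X_p\Big)^{1/2}\Big].$$

*In particular, taking all $X_p=0$ gives $A(\beta)\ge k$.*

Define

$$Y_p=H_p^\top U,\qquad \nu=\sum_p\|Y_p\|_2^2,\qquad \beta_p^\circ=\|Y_p\|_2/\sqrt\nu .$$

Since $\sum_pY_p^\top Y_p=\Lambda$ and $\|Y_p\|_2\le1$, we have $1\le\nu\le\min\{m,k\mu\}$.

**Theorem 1.** *For all base partitions,*

$$A(\beta^\circ)\ge\sum_{i=1}^k\sqrt{1+\mu_i(\mu_i-1)/\nu}.$$

*Consequently, every global maximizer of Eq. (1) with $\lambda=0$ satisfies*

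$$S(F)\ge k\Big(1+\frac{\mu(\mu-1)}{\min\{m,k\mu\}}\Big). \tag{3}$$

*Proof.* Apply Lemma 1 with weights $\beta^\circ$ and $X_p=Y_p/\|Y_p\|_2$, taking $X_p=0$ if $Y_p=0$. Then $B_X=GU/\sqrt\nu=U\Lambda/\sqrt\nu$ and $\sum_p(\beta_p^\circ)^2X_p^\top X_p=\Lambda/\nu$. This gives the first inequality.

The quadratic $t^2-t+\nu$ has no real root, so its square root is convex. Jensen's inequality gives $A(\beta^\circ)^2\ge k^2(1+\mu(\mu-1)/\nu)$. Eq. (3) now follows from Eq. (2). ∎

All our lower bounds on the price use one family of instances, in which each view sees only a part of the common structure.

**Block instance.** Fix positive integers $\kappa\le k$ and $g$ with $\kappa g\le m$. Put $d=\lfloor k/\kappa\rfloor$, so that $\kappa d>k/2$. Let $C=[C_1,\dots,C_\kappa]$, where each $C_j$ has $d$ columns. For each $j$, a group of $g$ views has the form $H_p=[C_j,N_p]$. The remaining views are *private*, with $H_p=N_p$. The columns of $C$ and of all the $N_p$ are jointly orthonormal. Thus

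$$S^*\ge k+(g-1)\kappa d\ge\kappa dg. \tag{4}$$

**Decoys.** We may replace $h\ge2$ private views by $H_p=\sqrt c\,D+\sqrt{1-c}\,N_p$. Here $0<c\le1$, and $D\in\mathrm{St}$ is orthogonal to $C$ and to all the $N_p$. Eq. (4) still holds. Put

$$\gamma=1+\frac{(g-1)d}{k},\qquad\eta=1+(h-1)c,\qquad\widehat D=\frac1{\sqrt{h\eta}}\sum_{p\text{ decoy}}H_p .$$

Distinct decoys satisfy $H_p^\top H_q=cI$, so $\widehat D\in\mathrm{St}$ and $S(\widehat D)=k\eta$.

**Lemma 2.** *Suppose that $\eta>\gamma$ and that $M$ has the same range as $\widehat D$. For every $\lambda\ge0$, every global maximizer $F$ of Eq. (1) has that range. Hence $\rho(F)\ge\kappa dg/(k\eta)$.*

*Proof.* For $p\ne q$, we have $\langle H_pW_p,H_qW_q\rangle\le\|H_p^\top H_q\|_*$. This norm is $d$ within a group, $ck$ for two decoys, and $0$ otherwise. Within any set of $s$ views, $\sum_{p\ne q}\beta_p\beta_q\le(s-1)\sum_p\beta_p^2$. Writing $x$ for the sum of $\beta_p^2$ over the decoys, we obtain

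$$\|B\|_{\mathrm F}^2\le k\big(\eta x+\gamma(1-x)\big)\le k\eta. \tag{5}$$

Equality throughout forces $x=1$, with equal weights and equal rotations on the decoys. In that case $B=\sqrt\eta\,\widehat DW$ for an orthogonal $W$.

The objective is at most $\sqrt k\|B\|_{\mathrm F}+\lambda k\le k\sqrt\eta+\lambda k$, and this value is attained with $F=M=\widehat DW$. So every maximizer has equality in Eq. (5) and has $F$ proportional to $B$. ∎

**Theorem 2.** *If $k\le\sqrt m$, then*

$$\frac{mk}{m+k^2-k}-1\le\rho_{\rm learn}(k,m)\le\frac{mk}{m+k^2-k}.$$

*If $k>\sqrt m$, then*

$$\max\Big\{\frac12,\,1-\frac{\sqrt m}{k}\Big\}\Big(\frac{\sqrt m}2-1\Big)\le\rho_{\rm learn}(k,m)\le\frac{m}{2\sqrt m-1}.$$

*In particular, $\rho_{\rm learn}(k,m)=\Theta(\min\{k,\sqrt m\})$.*

*Proof.* *Upper bounds.* Eq. (3) gives

$$\rho(F)\le\min\Big\{\frac{k\mu}{k+\mu-1},\ \frac{m}{m/\mu+\mu-1}\Big\}.$$

The second expression is at most $m/(2\sqrt m-1)$, and it decreases for $\mu\ge\sqrt m$. The first is nondecreasing in $\mu$. Both equal $mk/(m+k^2-k)$ at $\mu=m/k$, and $m/k\ge\sqrt m$ when $k\le\sqrt m$. This proves both upper bounds.

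*Lower bounds.* Let $\kappa=\min\{k,\lfloor\sqrt m\rfloor\}$. The claims are trivial if $\kappa=1$. Otherwise $m\ge\kappa+2$, and we set

$$g=\Big\lfloor\frac{\kappa(m-2)+1}{\kappa^2+1}\Big\rfloor\ge1,\qquad h=\Big\lfloor\frac{g-1}\kappa\Big\rfloor+2 .$$

Then $\kappa g+h\le m$ and $h>1+(g-1)/\kappa\ge\gamma$. We may therefore choose $c$ so that $\eta$ approaches $\gamma$ from above. Lemma 2 gives

$$\rho_{\rm learn}(k,m)\ge\frac{\kappa dg}{k+(g-1)d}\ge\frac{\kappa d}{k}f(g),\qquad f(t)=\frac{\kappa t}{t+\kappa-1}. \tag{6}$$

Put $g_0=m/\kappa\ge\kappa$. Then $0\le g_0-g\le g_0/(\kappa^2+1)+8/5$, and so

$$f(g_0)-f(g)\le\frac{(\kappa-1)(g_0-g)}{g_0+\kappa-1}\le\frac{\kappa-1}{\kappa^2+1}+\frac45\le1 .$$

If $k\le\sqrt m$, then $\kappa d=k$ and $f(g_0)=mk/(m+k^2-k)$. If $k>\sqrt m$, then $m/\kappa+\kappa-2\sqrt m=(\sqrt m-\kappa)^2/\kappa<1$, so $f(g_0)\ge\sqrt m/2$. Finally, $\kappa d\ge\max\{k/2,\,k-\sqrt m\}$. ∎

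### 3.2 Arbitrary weights and rotations

We next allow any rule for choosing the weights and rotations. For given base partitions, take the infimum of $\rho(F)$ over all $\beta$, all $\{W_p\}$ and all $F$ maximizing $\langle F,B\rangle$. Let $\rho_{\rm best}(k,m)$ be the supremum of this quantity over all $n$ and all base partitions. We need two lemmas, the second of which is proved in Appendix B.

**Lemma 3.** *Consider a block instance without decoys, with $M$ orthogonal to all views. For all $\beta$, $\{W_p\}$ and $\lambda\ge0$, every $F$ maximizing $\langle F,B+\lambda M\rangle$ satisfies*

$$\|C^\top F\|_{\mathrm F}^2\le2d(g+1),\qquad S(F)\le k+2d(g^2-1).$$

*Proof.* Write $B'=B+\lambda M$. For a view in a group, let $R_p$ consist of the first $d$ rows of $W_p$. Summing over these views, put $J=\sum_p\beta_p^2R_p^\top R_p$. Then $\mathrm{Tr}\,J\le d$, and the components of $B'$ along the $N_p$ give $B'^\top B'\succeq I-J$. Also,

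$$\|C^\top B'\|_{\mathrm F}^2=\sum_j\Big\|\sum_{p\in\text{group }j}\beta_pR_p\Big\|_{\mathrm F}^2\le gd .$$

Let $L$ be spanned by the eigenvectors of $J$ with eigenvalue at most $1/2$. Its codimension is at most $2d$, and $\|B'v\|^2\ge\|v\|^2/2$ on $L$. Choose an orthonormal basis $v_i$ of $L$ whose images $B'v_i$ are orthogonal. The unit vectors $u_i=B'v_i/\|B'v_i\|$ then satisfy $\sum_i\|C^\top u_i\|^2\le2gd$.

The range of a maximizer $F$ contains the range of $B'$. At most $2d$ further vectors complete the $u_i$ to an orthonormal basis of the range of $F$, and each contributes at most $1$. This proves the first bound. The second follows from $G\preceq I+(g-1)CC^\top$. ∎

**Lemma 4.** *For $k\times k$ matrices $P,Q$ and any $k\times k$ contraction $Y$,*

$$\tfrac12\big(\|P+Q\|_*+\|P-Q\|_*\big)\ge\|P\|_*+\langle Y,Q\rangle-2\|Y\|_{\mathrm F}\|P\|_{\mathrm F}.$$

**Theorem 3.** *For all $k$ and $m$,*

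$$\tfrac16\min\{\sqrt k,m^{1/3}\}\le\rho_{\rm best}(k,m)\le2+\min\{4\sqrt k,(16m)^{1/3}\}.$$

*The upper bound holds for every $F$ attaining $A(\beta^\circ)$. For uniform weights $\beta$, every $F$ attaining $A(\beta)$ has $\rho(F)\le2+(16m)^{1/3}$.*

*Proof.* *Lower bound.* Take $g=\lfloor\min\{\sqrt k,m^{1/3}\}\rfloor$ and $\kappa=g^2$. Lemma 3 gives $S(F)\le3k$, while Eq. (4) gives $S^*\ge k(g+1)/2$. Thus $\rho(F)\ge(g+1)/6$.

*Upper bound.* Suppose that $\beta_p\sqrt\omega\ge\|Y_p\|_2$ for all $p$. This holds for $\beta^\circ$ with $\omega=\nu$, and for uniform weights with $\omega=m$. Let $F$ attain $A=A(\beta)$, and write $S=S(F)$ and $\rho=\rho(F)$.

We tilt $F$ towards $U$. Put $V=(I-FF^\top)U$ and $F_\pm=F\cos\theta\pm V\sin\theta$ for $0\le\theta\le\pi/2$. These matrices are contractions, so

$$\sum_p\beta_p\|H_p^\top F_\pm\|_*=\max_{\{W_p\}}\langle F_\pm,B\rangle\le A .$$

For each $p$ with $\beta_p>0$, apply Lemma 4 with

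$$P=H_p^\top F\cos\theta,\qquad Q=H_p^\top V\sin\theta,\qquad Y=Y_p/(\beta_p\sqrt\omega).$$

The other views have $Y_p=0$. Since $U\Lambda U^\top\preceq G$,

$$\sum_p\langle Y_p,H_p^\top V\rangle=\mathrm{Tr}(U^\top GV)=S^*-\mathrm{Tr}(F^\top U\Lambda U^\top F)\ge S^*-S .$$

Summing with weights $\beta_p$ and using Cauchy–Schwarz, we obtain

$$A\ge(A-\ell)\cos\theta+t\sin\theta,\qquad \ell=2\sqrt{S^*S/\omega},\qquad t=(S^*-S)/\sqrt\omega .$$

Maximizing over $\theta$ gives $A^2\ge\max\{A-\ell,0\}^2+t^2$, and hence $t^2\le2A\ell$. Together with $A^2\le kS$ from Eq. (2), this becomes

$$(\rho-1)^4\le16k\omega\rho/S. \tag{7}$$

We may assume $\rho\ge2$. Lemma 1 and Eq. (2) give $S\ge k$. As $\omega\le m$, Eq. (7) yields $\rho(\rho-2)^3\le(\rho-1)^4\le16m\rho$. For $\beta^\circ$ we also have $\omega\le S^*$, and Eq. (7) yields $\rho(\rho-2)\le(\rho-1)^2\le4\sqrt k\,\rho$. ∎

Rescaling $B$ does not change its maximizers. The lower bound therefore covers other normalizations of the weights, including the min-max rule of [4].

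### 3.3 Regularized and local alignment

In [1], $H_p$ and $M$ span the leading $k$-dimensional eigenspaces of a kernel $K_p$ and of the average kernel. LF-MVC-LAM restricts Eq. (1) to the $\tau$ nearest neighbors of each sample and sums over the samples. We read its neighborhood indicators as diagonal matrices that select rows. Its objective is then

$$\Big\langle F,\sum_p\beta_p\Delta_pH_pW_p\Big\rangle+\lambda\langle F,\Delta_0M\rangle. \tag{8}$$

The diagonal matrix $\Delta_p$ counts how many neighborhoods under $K_p$ contain each sample, and $\Delta_0$ does the same for the average kernel. The next lemma, proved in Appendix C, makes all these counts equal.

**Lemma 5.** *Suppose that the columns of $H_1,\dots,H_m,M$ come from one orthonormal family, and that no vector outside $M$ occurs in all $m$ views. After replacing this family by an isometric copy, these partitions arise from centered positive semidefinite kernels with unit diagonal. Moreover, the kernels can be chosen so that $\Delta_0=\dots=\Delta_m=\tau I$ for every $\tau$.*

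**Theorem 4.** *Let $m\ge3$. For each statement below, there are centered kernels with unit diagonal for which it holds for both Eq. (1) and Eq. (8), simultaneously for all $\lambda\ge0$ and all neighborhood sizes $\tau\ge1$.*

*(a) Every global maximizer has $\rho(F)\ge\frac14\min\{k,\lfloor\sqrt{m-2}\rfloor\}$.*

*(b) For every $\beta$ and $\{W_p\}$, every maximizing $F$ has $\rho(F)\ge\frac16\min\{\sqrt k,m^{1/3}\}$.*

*Proof.* For (a), take $\kappa=g=\min\{k,\lfloor\sqrt{m-2}\rfloor\}$, two decoys with $c=1$, and $M=D$. Then $\gamma<2=\eta$, and Lemma 2 gives $\rho(F)\ge\kappa dg/(2k)\ge g/4$.

For (b), take the instance in the proof of Theorem 3, with $M$ orthogonal to all views. That argument applies for every $\lambda$, by Lemma 3.

Both instances satisfy the hypothesis of Lemma 5, so Eq. (8) is $\tau$ times Eq. (1). Lemmas 2 and 3 do not depend on the bases chosen for $H_p$ and $M$. ∎

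### 3.4 Discussion and Extensions

*Convergence.* The alternating algorithm of [1] updates $F$, $\{W_p\}$ and $\beta$ in turn, starting from uniform weights and $W_p=I$. Theorem 4(b) applies to each of its iterates. In the instance of Theorem 4(a), with both decoys and $M$ given in the basis $D$, the iterates converge to the poor solution $D$.

To see this, let $x$ be the total squared weight of the decoys. Suppose that they have equal weights and rotations $I$, as they do initially. Then $B+\lambda M=aD+B_1$, where $a=\sqrt{2x}+\lambda$, $D^\top B_1=0$ and $\|B_1\|_{\mathrm F}^2\le k\gamma(1-x)$. The next $F$ has

$$D^\top F=a(a^2I+B_1^\top B_1)^{-1/2}\succ0,$$

so the supposition is preserved. For $y=\langle D,F\rangle/k$, Jensen's inequality gives $(1-y^2)/y^2\le\gamma(1-x)/(2x)$.

The new weights are proportional to $\|H_p^\top F\|_*$. This equals $ky$ for each decoy. By Eq. (5) with $x=0$, its squares over the other views sum to at most $k\gamma\|(I-DD^\top)F\|_{\mathrm F}^2\le k^2\gamma(1-y^2)$. Each iteration therefore multiplies $(1-x)/x$ by at most $(\gamma/2)^2<1$, and $F\to D$.

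*Score and loss.* Large prices arise when the views overlap weakly. For the $k$-means loss $mk-S(F)$, Eq. (3) gives a constant-factor guarantee at unregularized global maximizers:

$$mk-S(F)\le\Big(1+\frac{\mu-1}m\Big)(mk-S^*)\le\Big(2-\frac1m\Big)(mk-S^*).$$

We do not claim that this factor is tight.

*Extensions.* The obstruction in Lemma 3 is that $\beta_pW_p$ gives all directions of a view the same weight. Replacing it by $H_p^\top F$ gives the standard subspace iteration for $G$. That iteration optimizes $S$ directly, at the same cost of $O(mnk^2)$ per step as the algorithm of [1].

## 4 Gap Analysis of the Fused Partition

The appendix of [1] compares $\|F^\top B\|_{\mathrm F}^2$ with $\langle F,B\rangle^2/k$ on four datasets and finds them close. Lemma 1 yields a sharp worst-case bound that does not depend on $k$.

**Theorem 5.** *If $F$ and $\{W_p\}$ attain $A(\beta)$, then all singular values of $B$ lie in $[1,\sqrt m]$, and*

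$$\|F^\top B\|_{\mathrm F}^2\le\frac{(1+\sqrt m)^2}{4\sqrt m}\cdot\frac{\langle F,B\rangle^2}{k}.$$

*If $m$ is a square and $1+\sqrt m$ divides $k$, there is an instance with equality at every global maximizer of Eq. (1) with $\lambda=0$.*

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $B$, and let $A=A(\beta)=\sum_i\sigma_i$. The triangle inequality gives $\sigma_1\le\sum_p\beta_p\le\sqrt m$.

Let $v$ be a unit right singular vector for $\sigma_k$. Lemma 1 with $X_p=W_p(I-vv^\top)$ gives $A\ge A-\sigma_k+1$, so $\sigma_k\ge1$. As in the usual proof of the Kantorovich inequality, summing $(\sigma_i-1)(\sqrt m-\sigma_i)\ge0$ gives

$$\|F^\top B\|_{\mathrm F}^2=\sum_i\sigma_i^2\le(1+\sqrt m)A-k\sqrt m\le\frac{(1+\sqrt m)^2A^2}{4k\sqrt m}.$$

For equality, let all views share their first $j=k/(1+\sqrt m)$ columns, with all distinct columns orthogonal. Let $R_p$ consist of the first $j$ rows of $W_p$, and put $R=\sum_p\beta_pR_p$. By Cauchy–Schwarz,

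$$B^\top B=R^\top R+I-\sum_p\beta_p^2R_p^\top R_p\preceq I+(1-1/m)R^\top R .$$

Since $R$ has rank at most $j$, we have $\sigma_i\le1$ for $i>j$. Also $\sigma_i\le\sqrt m$ for $i\le j$. Uniform weights and $W_p=I$ attain all these bounds, so every global maximizer attains them. Substitution gives equality. ∎

## 5 Examples

### 5.1 Benchmark sizes

Table 2 evaluates Eq. (6) and Theorem 2 at two problem sizes used in [1]. The entries are worst-case values for those sizes, not measurements on the datasets.

**Table 2: Bounds on $\rho_{\rm learn}$.**

| Size of | $k$ | $m$ | Lower bound | Upper bound | Baseline from Eq. (2) |
|---|---|---|---|---|---|
| Plant | 4 | 69 | 3.33 | 3.41 | 4 |
| Caltech102 | 102 | 48 | 3.50 | 3.74 | 102 |

### 5.2 Discrete partitions

The failure also occurs for actual cluster labels. Let $k=2^b-1$ and $3\le g\le k$. We represent a partition into $k+1$ equal clusters by an orthonormal basis of its centered indicator space, which has dimension $k$.

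The samples are all binary strings of a suitable length, and the true label is the string $u$ of the first $b$ bits. For each of the $k$ nonzero parities of $u$, there are $g$ views that label a sample by this parity together with $b-1$ bits of their own. Two further views both label it by another $b$ bits.

Each centered indicator space is spanned by the nontrivial parity characters of the corresponding label. This is therefore a block instance with $\kappa=k$, $d=1$ and two identical decoys.

Since $g>2$, the true partition spans the unique leading eigenspace of $G$. Optimal discrete $(k+1)$-means on the concatenation thus recovers it exactly. By Lemma 2, exact unregularized alignment followed by optimal $(k+1)$-means returns the decoy labels, which are independent of the true ones. Two views override as many as $k^2$ informative views.

## 6 Conclusion

We have quantified the connection between late fusion alignment and relaxed $k$-means on the base partitions. Without regularization, the worst-case price is $\Theta(\min\{k,\sqrt m\})$ for exact alignment with learned weights, and $\Theta(\min\{\sqrt k,m^{1/3}\})$ for the best weights and rotations. Neither the average-kernel regularizer nor local alignment removes these lower bounds. Our upper bounds concern exact maximizers with $\lambda=0$, and the leading constant in Theorem 3 remains open.

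## Appendix A: Proof of Lemma 1

Let $Z_p=(I-X_p^\top X_p)^{1/2}$. The right-hand side of the lemma is the nuclear norm of the vertical stack $[B_X;\beta_1Z_1;\dots;\beta_mZ_m]$. It therefore equals

$$T=\sum_p\beta_p\big(\langle F,H_pX_p\rangle+\langle E_p,Z_p\rangle\big)$$

for some $n\times k$ matrix $F$ and $k\times k$ matrices $E_p$. These satisfy

$$F^\top F+\sum_pE_p^\top E_p=I,\qquad X_p^\top X_p+Z_p^\top Z_p=I\quad\text{for all }p. \tag{9}$$

We process the views one at a time, preserving Eq. (9) and never decreasing $T$.

For view $p$, write $F=H_pP+F_\perp$ with $H_p^\top F_\perp=0$, and put $R=(P^\top P+E_p^\top E_p)^{1/2}$. Since $P^\top P\preceq R^2$, we have $P=LR$ for a contraction $L$. Let $B_{-p}=\sum_{q\ne p}\beta_qH_qX_q$. A linear function on the $k\times k$ contractions attains its maximum at an orthogonal matrix. Hence some orthogonal $O$ satisfies

$$\langle H_pOR,B_{-p}\rangle\ge\langle H_pLR,B_{-p}\rangle. \tag{10}$$

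Replace $(F,E_p,X_p,Z_p)$ by $(H_pOR+F_\perp,\,0,\,O,\,0)$. This preserves Eq. (9). By Eq. (10), the sum of the terms of $T$ with index $q\ne p$ does not decrease. The term with index $p$ was at most $\beta_p\|[P;E_p]\|_*=\beta_p\mathrm{Tr}\,R$, because $[X_p;Z_p]$ has orthonormal columns. It now equals $\beta_p\mathrm{Tr}\,R$.

After all views have been processed, $F\in\mathrm{St}$, every $X_p$ is orthogonal and every $E_p$ is zero. The final value of $T$ is thus at most $A(\beta)$. ∎

## Appendix B: Proof of Lemma 4

Choose an orthogonal $W$ with $\langle W,P\rangle=\|P\|_*$. Take a singular value decomposition $Y=V_1\Sigma V_2^\top$, and set

$$L_i=V_i(I-\Sigma)^{1/2}V_i^\top,\qquad X_\pm=L_1WL_2\pm Y .$$

For unit vectors $u,v$, Cauchy–Schwarz gives

$$|u^\top X_\pm v|\le\|L_1u\|\,\|L_2v\|+\|\Sigma^{1/2}V_1^\top u\|\,\|\Sigma^{1/2}V_2^\top v\|\le1 .$$

So $X_\pm$ are contractions, and the left-hand side of the lemma is at least

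$$\tfrac12\big(\langle X_+,P+Q\rangle+\langle X_-,P-Q\rangle\big)=\langle L_1WL_2,P\rangle+\langle Y,Q\rangle .$$

Since $1-\sqrt{1-s}\le s$ on $[0,1]$,

$$\|W-L_1WL_2\|_{\mathrm F}\le\|I-L_1\|_{\mathrm F}+\|I-L_2\|_{\mathrm F}\le2\|Y\|_{\mathrm F}.$$

Hence $\langle L_1WL_2,P\rangle\ge\|P\|_*-2\|Y\|_{\mathrm F}\|P\|_{\mathrm F}$. ∎

## Appendix C: Proof of Lemma 5

Take the sample set $\mathbb F_2^r$, where $n=2^r$ exceeds the size of the family. Replace the members of the family by distinct vectors $\chi_t/\sqrt n$, where $\chi_t(x)=(-1)^{t\cdot x}$ and $t\ne0$. Let $I_p$ and $I_M$ index the columns of $H_p$ and $M$.

For probability vectors $w_p$ on the nonzero indices, define

$$K_p(x,y)=\phi_p(x+y),\qquad\phi_p=\sum_{t\ne0}w_{pt}\chi_t .$$

These kernels are centered and positive semidefinite, and they have unit diagonal. The eigenvalue of $K_p$ on $\chi_t$ is $nw_{pt}$.

Choose $1/2<a<m/(2m-1)$, and start from

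$$w_p=\big(a\mathbf 1_{I_p}+(1-a)\mathbf 1_{I_M}\big)/k .$$

The entries of $w_p$ on $I_p$ strictly exceed its other entries, since $a>1-a$. The entries of $\sum_pw_p$ on $I_M$ strictly exceed its other entries, since $m(1-a)>(m-1)a$. This gives the required leading eigenspaces, and small perturbations of the $w_p$ preserve them.

Put $\phi_0=\frac1m\sum_p\phi_p$. For $z\ne z'$ and $0\le p\le m$, the equation $\phi_p(z)=\phi_p(z')$ defines a proper affine subset of the product of the probability simplices, because some character separates $z$ from $z'$. A small generic perturbation therefore makes all of $\phi_0,\dots,\phi_m$ injective.

For each kernel, the $\tau$ nearest neighbors of $x$ now form a translate $x+T$ of one fixed set $T$ of size $\tau$. Every sample lies in exactly $\tau$ of these translates, so $\Delta_p=\tau I$ for $0\le p\le m$. ∎
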